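\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{{\rm E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large\bf A post-fit central limit theorem for regular likelihoods\\[2mm]
with arbitrarily many systematic uncertainties}\\[10mm]
{\bf Abstract}
\end{center}

We study the marginal likelihood of a parameter $\theta$ when the numbers of bins and of nuisance parameters are arbitrary, and the data may constrain the nuisance parameters strongly. The likelihood, priors included, is assumed regular: minus its logarithm is a sum of functions of linear combinations of the parameters, with curvature bounded above and below and with bounded third derivatives. We prove that \textit{i}) the marginal likelihood is Gaussian up to a power of a Lyapunov ratio built from the post-fit impacts, \textit{ii}) whatever the impacts are, $\theta$ is a function of at most $k$ of these linear combinations plus an independent Gaussian, up to a relative mean square error that decays as a power of $k$. The constants depend only on the regularity bounds. Result \textit{i}) extends to Poisson counts with linear or log-linear yields whose post-fit uncertainties are small, and it gives frequentist coverage in regular linear models.

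\section{Introduction}

An LHC measurement compares the event numbers seen in $N$ bins with a prediction that depends on a parameter of interest $\theta$ and on $p$ nuisance parameters $\delta$. Both $N$ and $p$ can be in the thousands. The conclusions rest on the function of $\theta$ left once $\delta$ is eliminated, here the marginal likelihood
\be
\tilde L(\theta)=\int d\delta\,L(\theta,\delta)\,\pi(\delta)\,.
\ee
One would like to know when the many uncertainties act on $\tilde L$ as a single Gaussian one, and how many of them can fail to do so.

Fichet \cite{Fichet} proposed to answer with the Lyapunov central limit theorem (CLT). Many small independent sources give jointly Gaussian uncertainties on the $N$ bins, and the shapes of the priors drop out. This idea led to the simplified likelihood framework \cite{SL}. The argument is made before the fit, with $N$ fixed and $p$ large. When $N$ is comparable to $p$, the joint Gaussian approximation fails in general, and so does addition in quadrature (see Sec.~\ref{se:example}). After such a fit the nuisance parameters are neither independent nor Gaussian.

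We show that a Lyapunov theorem holds all the same, provided that its ratio is evaluated \textit{after} the fit. Write $-\log(L\pi)=\sum_jV_j(z_j)$, with one term for each bin and each prior, and with every $z_j$ linear in $(\theta,\delta)$. Let $\sigma$ be the posterior standard deviation of $\theta$, and define
\be
r_j=\frac{\Cov(\theta,z_j)}{\sigma}\,,\qquad
\Lambda=\sum_j\sup|V_j'''|\;|r_j|^3\,.
\ee
We call the normalised posterior covariances $r_j$ the impacts. Our hypothesis is \textit{regularity}: in suitable units the curvature lies between two positive constants and the third derivatives are bounded. The two constants need not be close to each other. For regular likelihoods we obtain two results.
\begin{itemize}
\item The relative entropy of the normalised $\tilde L$ with respect to a Gaussian is at most $C\Lambda^\alpha$ (Theorem~\ref{th:clt}).
\item For every $k$ there is a set $S$ of at most $k$ terms such that $\theta$ equals a function of $(z_j)_{j\in S}$ plus an independent Gaussian, up to a mean square error $C\sigma^2k^{-\alpha/2}$. No impact is assumed small (Theorem~\ref{th:few}).
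\end{itemize}
Here $C$ and $\alpha>0$ depend only on the regularity constant. There is no condition on $N$, on $p$, or on the matrix through which the sources enter the bins.

The earlier results we know of put structure on that matrix or limit the dimension. The entropic CLT of \cite{BG} applies when each source is weakly constrained. The marginal Laplace approximation of \cite{Spokoiny} gives a single Gaussian when the squared effective dimension is small compared with the sample size, or in special cases such as semi-orthogonality. The CLT for linear statistics of a posterior in \cite{LDM} is perhaps the closest to Theorem~\ref{th:clt}. It allows priors that are not log-concave, but it needs a high-temperature condition and a strong mean-field condition. Posterior marginals for random designs are treated in \cite{SS}, and a CLT under several linear constraints is proved by Fourier methods in \cite{GV}. In statistical mechanics, strongly dependent measures of our form are known to obey a CLT on the lattice $\mathbb Z^d$, through homogenisation \cite{NS,GOS}. Our proof uses no weak coupling, no randomness of the design and no translation invariance.

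Several of our tools are borrowed. We use the covariance representation of Helffer and Sj\"ostrand \cite{HS,NS,GOS}, and we control its fluctuations by differentiating once more, as in \cite{Chatterjee}. The series of Sec.~\ref{se:comb} is of the kind studied in homogenisation in \cite{Bourgain}, and we sum it by an interpolation in the spirit of \cite{Meyers}. Related estimates for random resistor networks appear in \cite{Rossignol}. The selection of the set $S$ is a pinning argument \cite{Montanari,RT}. The new step is Lemma~\ref{le:response}. It shows that if the \textit{average} response to a force is spread over many terms, then the response hardly fluctuates in any fixed direction.

The two main theorems are proved in Secs.~\ref{se:clt} and \ref{se:few}. Poisson counts, frequentist coverage and flat priors are treated in Sec.~\ref{se:stat}, and an example is given in Sec.~\ref{se:example}.

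\section{A Lyapunov theorem after the fit}
\label{se:clt}

\subsection{Parametrisation}

Collect the parameters in a vector $x\in\R^q$. We consider probability measures
\be
\mu(dx)\propto e^{-H(x)}dx\,,\qquad H(x)=\sum_jV_j(z_j)\,,\qquad z_j=a_j\cdot x\,,
\ee
where the sum is finite, $a_j\neq0$, and $V_j\in C^3(\R)$. Set $\gamma_j=\sup|V_j'''|$, so that Gaussian terms have $\gamma_j=0$. If $x=(\theta,\delta)$ and $e^{-H}=L\pi$, the $\theta$-marginal of $\mu$ is the normalised marginal likelihood.

Let $\kappa\geq2$. We call $\mu$ \textit{$\kappa$-regular} if there is a positive definite matrix $M$ such that
\be
\kappa^{-1}M\leq\nabla^2H(x)\leq M\quad\text{for all }x\,,\qquad
\sum_j\gamma_j\,(a_j^tM^{-1}a_j)^{1/2}\,a_ja_j^t\leq\kappa M\,.
\label{eq:reg}
\ee
This can be checked term by term. Suppose that the $a_j$ span $\R^q$ and that, for some $h_j>0$,
\be
h_j/\kappa\leq V_j''\leq h_j\,,\qquad \gamma_j\leq\kappa\,h_j^{3/2}\,.
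\label{eq:term}
\ee
Then Eq.~\eqref{eq:reg} holds with $M=\sum_jh_ja_ja_j^t$, because $h_j\,a_j^tM^{-1}a_j\leq1$. Condition \eqref{eq:term} does not involve the $a_j$. A Gaussian bin satisfies it at any luminosity and for any observed value.

We state the theorem conditionally on an arbitrary family of linear functions of $x$. The empty family gives the result announced in the Introduction. The general case is needed in Secs.~\ref{se:few} and \ref{se:freq}. Relative entropy is denoted by $\KL$ and total variation distance by $\TV$.

\begin{theorem}\label{th:clt}
For every $\kappa\geq2$ there are $C<\infty$ and $\alpha\in(0,1/3)$ with the following property. Let $\mu$ be $\kappa$-regular, and let the $\sigma$-field $\F$ be generated by linear functions of $x$. Let $\theta\in\R^d$ be linear in $x$, with $\Sigma=\E\Cov(\theta|\F)$ invertible. Set
\be
r_j=\Sigma^{-1/2}\,\E\Cov(\theta,z_j|\F)\,,\qquad\Lambda=\sum_j\gamma_j|r_j|^3\,.
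\ee
Then
\be
\E\,\KL\Big(\Law(\theta|\F)\,\Big\|\,\N\big(\E[\theta|\F],\Sigma\big)\Big)\leq C\,d\,\big(\sqrt d\,\Lambda\big)^\alpha\,.
\label{eq:clt}
\ee
\end{theorem}

From now on $C$ denotes constants that depend only on $\kappa$. A linear change of $x$ leaves the statement unchanged, so in the proofs we take $M=1$. We define
\be
\|v\|_*=\Big(\sum_j\gamma_j|a_j\cdot v|^3\Big)^{1/3}\,,\qquad
\eta(v)=\max_{j:\,\gamma_j>0}\frac{|a_j\cdot v|}{|a_j|}\,,
\ee
with $\eta=0$ if all terms are Gaussian. The second condition in Eq.~\eqref{eq:reg} now reads $\sum_j\gamma_j|a_j|\,a_ja_j^t\leq\kappa$, and it gives
\be
\|v\|_*^3\leq\kappa\,|v|^2\,\eta(v)\leq\kappa\,|v|^3\,.
\label{eq:star}
\ee

We will use the following classical facts.
\begin{itemize}
\item[(F1)] A probability density $e^{-H}$ with $\kappa^{-1}\leq\nabla^2H\leq1$ satisfies $\Var f\leq\kappa\,\E|\nabla f|^2$ \cite{BL}. By this and the Cram\'er--Rao bound, its covariance matrix lies between $1$ and $\kappa$. It is the image of the standard Gaussian under a $\sqrt\kappa$-Lipschitz map \cite{Caffarelli}. Marginals of log-concave densities are log-concave \cite{BL}.
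\item[(F2)] On a Gaussian space, a random vector $F$ that is $K$-Lipschitz along Cameron--Martin shifts has a Malliavin derivative $DF$ of operator norm at most $K$ \cite{ES}. For scalar $F$ one has $\Var F\leq\E|DF|^2$ and $\E|F-\E F|^3\leq8\,\E|DF|^3$ \cite{BGL,Pisier}.
\item[(F3)] If $Y\in\R^d$ has a smooth density $e^{-\Phi}$ and $\N$ is the standard Gaussian law, then
\[
W_2^2(\Law Y,\N)\leq2\KL(\Law Y\|\N)\leq\E|\nabla\Phi(Y)-Y|^2\,,
\]
where $W_2$ is the quadratic transport distance. These are Talagrand's inequality and the logarithmic Sobolev inequality \cite{BGL}.
\end{itemize}

\subsection{Propagation of a force}

Let $W$ be the subspace on which the functions generating $\F$ vanish, and $P$ the orthogonal projection on $W$. Conditioning on $\F$ fixes $y=(1-P)x$. Fix $u\in W$, normalised so that
\be
Y=u\cdot x-\E[u\cdot x|\F]\quad\text{has}\quad\E Y^2=1\,,\qquad\text{and put}\quad m=\E[Yx]\,.
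\label{eq:Y}
\ee
Then $m=\Gamma u$, where $\Gamma=\E\Cov(Px|\F)$. By (F1) applied to the conditional laws, $1\leq\Gamma\leq\kappa$ on $W$. Hence
\be
u\cdot m=1\,,\qquad|u|\leq1\,,\qquad|m|^2\leq\kappa\,.
\label{eq:um}
\ee
The impacts on $u\cdot x$ are the numbers $a_j\cdot m$, so its Lyapunov ratio is
\be
\Lambda_u=\|m\|_*^3\leq\kappa^2\,\eta(m)\,.
\label{eq:Lu}
\ee

We realise $\mu$ on a Gaussian space. By (F1), $y$ can be written as a $\sqrt\kappa$-Lipschitz function of a standard Gaussian vector $g$. Let $B$ be a two-sided Brownian motion in $W$, independent of $g$. Let $X(t)\in y+W$ be the stationary solution of
\be
dX=-P\nabla H(X)\,dt+\sqrt2\,dB\,.
\ee
It is the limit, as $T\to\infty$, of the solution started from $y$ at time $-T$. Each $X(t)$ has law $\mu$.

Shift $y$ by $y_1$ and $dB$ by $h(t)dt$. By the bounds on $\nabla^2H$, the resulting change $w$ of $PX$ obeys
\[
\frac{d|w|}{dt}\leq-\frac{|w|}{\kappa}+|y_1|+\sqrt2\,|h(t)|\,,
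\]
so that $|w|\leq\kappa|y_1|+\sqrt\kappa\,\|h\|_{L^2}$. By (F2), the derivative with respect to $(g,B)$ satisfies
\be
\|DX(t)\|_{\rm op}\leq C\,.
\label{eq:DX}
\ee

Let $J(t)=P\nabla^2H(X(t))P$, acting on $W$. We have $\kappa^{-1}\leq J\leq1$. Define $R(t,s)$ by $\partial_tR=-J(t)R$ and $R(s,s)=1$, so that $\|R(t,s)\|_{\rm op}\leq e^{-(t-s)/\kappa}$ for $t\geq s$. The linear response of $X$ to the constant force $u$ is the bounded stationary process
\be
\xi(t)=\int_{-\infty}^tR(t,s)\,u\,ds\,,\qquad\dot\xi=-J\xi+u\,.
\label{eq:xi}
\ee
The next lemma is the Helffer--Sj\"ostrand representation.

\begin{lemma}\label{le:HS}
Let $f\in L^2(\mu)$ be $C^1$ along $W$, with bounded gradient $\nabla_Wf$. Then
\be
\E[Yf]=\E\big[\nabla_Wf(X(0))\cdot\xi(0)\big]\,.
\ee
In particular $\E\,\xi(t)=m$.
\end{lemma}

\begin{proof}
Work at fixed $y$, and let $Q_t$ be the Markov semigroup of $X$. It is reversible, with Dirichlet form $\E|\nabla_Wf|^2$, and $Q_tf$ converges to the mean of $f$. Therefore
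\[
\Cov(f,u\cdot x)=\int_0^\infty\E[u\cdot\nabla_WQ_tf]\,dt
=\int_0^\infty\E\big[\nabla_Wf(X(t))\cdot R(t,0)u\big]\,dt\,.
\]
The second equality holds because $R(t,0)$ is the derivative of $X(t)$ with respect to $X(0)$. By stationarity the last integrand equals $\E[\nabla_Wf(X(0))\cdot R(0,-t)u]$. Integrate over $t$ and average over $y$. The last claim follows by taking $f$ linear.
\end{proof}

\subsection{Combination of the fluctuations}
\label{se:comb}

The ratio $\Lambda_u$ involves only the mean of $\xi$, and we have to deduce from it a bound on the fluctuations of $\xi$. The difficulty is that the matrices $P$ and $J$ have no useful bound in the seminorm $\|\cdot\|_*$. They are bounded, however, when they act on derivatives measured in the Schatten norm
\[
\|A\|_3=\big(\operatorname{tr}(AA^t)^{3/2}\big)^{1/3}\,,
\]
since $\|A_1AA_2\|_3\leq\|A_1\|_{\rm op}\|A\|_3\|A_2\|_{\rm op}$. The following lemma passes from one norm to the other and back, with no dependence on the dimension.

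\begin{lemma}\label{le:norms}
(a) If $A=\sum_jt_ja_ja_j^t$ with $|t_j|\leq\gamma_j|a_j\cdot v|$, then $\|A\|_3^3\leq\kappa^2\|v\|_*^3$.

(b) If $v$ is a centred random vector that is Lipschitz along Cameron--Martin shifts, then $\E\|v\|_*^3\leq8\kappa\,\E\|Dv\|_3^3$.
\end{lemma}

\begin{proof}
(a) Let $e$ be a unit eigenvector of $A$, with eigenvalue $\lambda$. The weights $\omega_j=\gamma_j|a_j|(a_j\cdot e)^2$ have sum at most $\kappa$, and $|\lambda|\leq\sum_j\omega_j|a_j\cdot v|/|a_j|$. H\"older's inequality gives
\[
|\lambda|^3\leq\kappa^2\sum_j\gamma_j\,\frac{(a_j\cdot e)^2}{|a_j|^2}\,|a_j\cdot v|^3\,.
\]
Sum this over an orthonormal basis of eigenvectors.

(b) Put $G=Dv\,(Dv)^t$. Jensen's inequality gives $(a^tGa)^{3/2}\leq|a|\,a^tG^{3/2}a$ for every vector $a$. Applying (F2) to each $a_j\cdot v$, we get
\[
\E\|v\|_*^3\leq8\sum_j\gamma_j\,\E(a_j^tGa_j)^{3/2}
\leq8\,\E\operatorname{tr}\Big(G^{3/2}\sum_j\gamma_j|a_j|a_ja_j^t\Big)
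\leq8\kappa\,\E\operatorname{tr}G^{3/2}\,.\qedhere
\]
\end{proof}

Part (b) requires centred vectors. We therefore expand $\xi$ around its exact mean $m$, in a series whose other terms are all centred. We write $P_U$ for the orthogonal projection on a subspace $U$.

\begin{lemma}\label{le:response}
There is $\alpha\in(0,1/3)$, depending only on $\kappa$, such that for every subspace $U\subset W$ of dimension $k$,
\be
\E\big|P_U(\xi(0)-m)\big|\leq C\big(\sqrt k\,\Lambda_u\big)^\alpha\,.
\ee
\end{lemma}

\begin{proof}
\textit{The series.} Write Eq.~\eqref{eq:xi} as $\dot\xi=-\xi+(1-J)\xi+u$. Since $\xi$ is bounded,
\[
\xi(t)=u+\int_{-\infty}^te^{-(t-s)}(1-J(s))\,\xi(s)\,ds\,.
\]
Subtracting the expectation of both sides gives $\xi=m+\mathcal T\xi$, where
\[
(\mathcal Tv)(t)=\int_{-\infty}^te^{-(t-s)}\Big((1-J(s))v(s)-\E\big[(1-J(s))v(s)\big]\Big)ds\,.
\]
We have $\|1-J\|_{\rm op}\leq\rho$ with $\rho=1-\kappa^{-1}$, and centring does not increase an $L^2$ norm. Thus $\mathcal T$ has norm at most $\rho$ on $W$-valued processes, normed by $\sup_t(\E|v(t)|^2)^{1/2}$. It follows that
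\be
\xi=\sum_{n\geq0}\xi_n\,,\qquad\xi_n=\mathcal T^nm\,,\qquad
\big(\E|\xi_n(t)|^2\big)^{1/2}\leq\sqrt\kappa\,\rho^n\,.
\label{eq:first}
\ee

\textit{A second bound on each term.} The Hessian $\nabla^2H$ is bounded and has a bounded continuous derivative. By Eq.~\eqref{eq:DX} and induction, each $\xi_n(t)$ is bounded and Lipschitz along Cameron--Martin shifts, uniformly in $t$. The expectation in $\mathcal T$ has zero derivative, so the chain rule gives
\be
D\xi_{n+1}(t)=\int_{-\infty}^te^{-(t-s)}\Big((1-J(s))\,D\xi_n(s)-P\,A_n(s)\,DX(s)\Big)ds\,,
\label{eq:chain}
\ee
where
\[
A_n(s)=\sum_jV_j'''\big(a_j\cdot X(s)\big)\,\big(a_j\cdot\xi_n(s)\big)\,a_ja_j^t\,.
\]
Define
\[
c_n=\sup_t\big(\E\|\xi_n(t)\|_*^3\big)^{1/3}\,,\qquad
g_n=\sup_t\big(\E\|D\xi_n(t)\|_3^3\big)^{1/3}\,.
\]
Then $c_0=\Lambda_u^{1/3}$ and $g_0=0$. Eqs.~\eqref{eq:DX} and \eqref{eq:chain}, with Lemma~\ref{le:norms}(a), give $g_{n+1}\leq g_n+Cc_n$. For $n\geq1$ the vector $\xi_n(t)$ is centred, so Lemma~\ref{le:norms}(b) gives $c_n\leq2\kappa^{1/3}g_n$. Hence $g_n\leq K^n\Lambda_u^{1/3}$ for some $K\geq1$ that depends only on $\kappa$.

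The operator $P_UD\xi_n$ has rank at most $k$. Its squared Hilbert--Schmidt norm is therefore at most $k^{1/3}\|D\xi_n\|_3^2$. We apply the variance bound of (F2) to each coordinate of $P_U\xi_n(0)$ and find, for $n\geq1$,
\be
\big(\E|P_U\xi_n(0)|^2\big)^{1/2}\leq k^{1/6}g_n\leq K^n\big(\sqrt k\,\Lambda_u\big)^{1/3}\,.
\label{eq:second}
\ee

\textit{Interpolation.} Choose $\beta\in(0,1)$ so small that $\rho^{1-\beta}K^\beta<1$. A weighted geometric mean of Eqs.~\eqref{eq:first} and \eqref{eq:second} gives
\[
\big(\E|P_U\xi_n(0)|^2\big)^{1/2}\leq\sqrt\kappa\,\big(\rho^{1-\beta}K^\beta\big)^n\big(\sqrt k\,\Lambda_u\big)^{\beta/3}\,.
\]
Summing over $n\geq1$ proves the lemma, with $\alpha=\beta/3$.
\end{proof}

\subsection{Shape of the marginal likelihood}

A Gaussian is characterised by the linearity of the derivative of its logarithm. Lemma~\ref{le:response} yields an approximate form of this property.

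\begin{lemma}\label{le:score}
Let $U\subset W$ be a subspace of dimension $k$ that contains $u$. Let $e^{-\Phi}$ be the conditional density of $P_Ux$ given $\F$, and let $\nabla$ be the gradient in $U$. Then
\be
\E\big(P_Um\cdot\nabla\Phi-Y\big)^2\leq C\big(\sqrt k\,\Lambda_u\big)^\alpha\,.
\ee
\end{lemma}

\begin{proof}
Differentiation under the integral gives
\[
\nabla^2\Phi=\E[\nabla^2H\,|\,\F,P_Ux]-\Cov(\nabla H\,|\,\F,P_Ux)\leq1\,,
\]
and $\nabla^2\Phi\geq0$ by (F1). Let $f=P_Um\cdot\nabla\Phi-Y$. This is a function of $y$ and $P_Ux$, and $|\nabla f|\leq|m|+|u|\leq2\sqrt\kappa$. Its conditional mean given $\F$ is zero, so $f\in L^2(\mu)$ by (F1).

Integration by parts in $U$ gives $\E[f\,P_Um\cdot\nabla\Phi]=\E[m\cdot\nabla f]$. Lemma~\ref{le:HS} gives $\E[fY]=\E[\xi(0)\cdot\nabla f(X(0))]$. Subtracting the two identities,
\[
\E f^2=\E\big[(m-\xi(0))\cdot\nabla f(X(0))\big]\leq2\sqrt\kappa\;\E|P_U(\xi(0)-m)|\,.
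\]
Lemma~\ref{le:response} concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:clt}]
Replacing $\theta$ by $\Sigma^{-1/2}\theta$, we may take $\Sigma=1$. Subtracting an $\F$-measurable vector, we may take $\theta_b=u_b\cdot x$ with $u_b\in W$, for $b=1,\ldots,d$. Define $Y_b$ and $m_b$ by Eq.~\eqref{eq:Y}, and let $U$ be the span of the $u_b$.

We have $u_c\cdot P_Um_b=\Sigma_{cb}$, which is the identity matrix. In the coordinates $(Y_1,\ldots,Y_d)$ on $U$, the derivative along $P_Um_b$ is therefore $\partial/\partial Y_b$. Moreover $\Lambda_{u_b}\leq\Lambda$. Lemma~\ref{le:score} gives
\[
\sum_{b=1}^d\E\Big(\frac{\partial\Phi}{\partial Y_b}-Y_b\Big)^2\leq C\,d\,\big(\sqrt d\,\Lambda\big)^\alpha\,.
\]
Applying (F3) to each conditional law yields Eq.~\eqref{eq:clt}.
\end{proof}

\subsection{Practical considerations}

Take $d=1$ and no conditioning. If the $z_j$ are independent with unit variance and $\theta=\sum_j\Delta_jz_j$, then
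\[
\Lambda=\frac{\sum_j\gamma_j|\Delta_j|^3}{\big(\sum_j\Delta_j^2\big)^{3/2}}\,.
\]
This is the Lyapunov ratio of \cite{Fichet}, with $\gamma_j$ measuring the departure from a Gaussian. In general $\Lambda$ is computed from a single column of the post-fit covariance matrix. Gaussian terms do not contribute, however large their impact.

A simpler criterion follows from Eq.~\eqref{eq:Lu} and $\Var z_j\leq\kappa|a_j|^2$, namely
\be
\Lambda\leq\kappa^{5/2}\max_{j:\,\gamma_j>0}\big|{\rm Corr}(\theta,z_j)\big|\,.
\ee
A regular likelihood thus has a nearly Gaussian marginal as soon as no single non-Gaussian term is appreciably correlated with $\theta$. The terms may be strongly correlated with each other. App.~\ref{app:scan} turns this into a pointwise statement on $-2\log\tilde L$.

\section{Taming the large uncertainties}
\label{se:few}

We now drop every assumption on the impacts. It was suggested in \cite{Fichet} that large uncertainties be set apart and the others combined. For regular likelihoods, a bounded number of terms is always enough for this purpose. For a set $S$ of terms we write $z_S=(z_j)_{j\in S}$.

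\begin{theorem}\label{th:few}
Let $\mu$ be $\kappa$-regular, let $\theta$ be a scalar linear function of $x$ with variance $\sigma^2$, and let $k\geq2$ be an integer. The following hold with $C$ and $\alpha$ depending only on $\kappa$.

(i) There are a set $S$ of at most $k$ non-Gaussian terms and a centred Gaussian variable $G$, independent of $z_S$, such that
\be
\E\big(\theta-\E[\theta|z_S]-G\big)^2\leq C\sigma^2\,k^{-\alpha/2}\,.
\ee

(ii) There are $S$ and $G$ with the same properties, and numbers $\beta_0$ and $\beta_j$, such that
\be
\E\Big(\theta-\beta_0-\sum_{j\in S}\beta_jz_j-G\Big)^2\leq C\sigma^2\,(\log k)^{-\alpha/2}\,.
\ee
In both cases $G$ may have variance zero.
\end{theorem}

With Gaussian statistics the non-Gaussian terms are priors, so $z_S$ consists of at most $k$ elementary nuisance parameters.

\begin{proof}
Take $\sigma=1$. In case (i), let $Y_S=\theta-\E[\theta|z_S]$. In case (ii), let $Y_S$ be the residual of the least squares regression of $\theta$ on the constant and $z_S$. In both cases put
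\[
v_S=\E Y_S^2\leq1\,,\qquad m_S=\E[Y_S\,x]\,,\qquad\eta_S=\eta(m_S)\,.
\]

\textit{Choice of the terms.} Let $j$ attain the maximum in $\eta_S$. One may improve the prediction of $\theta$ by adding a multiple of $z_j-\E z_j$. Since $\Var z_j\leq\kappa|a_j|^2$,
\[
v_{S\cup\{j\}}\leq v_S-\frac{(a_j\cdot m_S)^2}{\Var z_j}\leq v_S-\frac{\eta_S^2}{\kappa}\,.
\]
Start from $S_0=\emptyset$ and add such a term at each step, or nothing if $\eta_S=0$. This gives sets with $|S_l|\leq l$ and
\be
\sum_{l=0}^{k-1}\eta_{S_l}^2\leq\kappa\,.
\label{eq:greedy}
\ee
If one of these sets has $v_S=0$, we take $G=0$. Otherwise, by Eq.~\eqref{eq:Lu}, the Lyapunov ratio of $Y=Y_S/\sqrt{v_S}$ is at most $\kappa^2\eta_S/\sqrt{v_S}$. Here $\F$ is generated by $z_S$ in case (i) and is trivial in case (ii).

\textit{Case (i).} By Eq.~\eqref{eq:greedy}, one of the sets has $\eta_S^2\leq\kappa/k$. Theorem~\ref{th:clt} and (F3) give
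\[
\E\,W_2^2\big(\Law(Y_S|z_S),\N(0,v_S)\big)\leq C\,v_S\,\big(\eta_S/\sqrt{v_S}\big)^\alpha\leq Ck^{-\alpha/2}\,.
\]
Let $G$ be the image of $Y_S$ under the increasing map that sends $\Law(Y_S|z_S)$ to $\N(0,v_S)$. This map is the optimal transport, so $\E(Y_S-G)^2$ equals the left side. The conditional law of $G$ does not depend on $z_S$, so $G$ is independent of $z_S$.

\textit{Case (ii).} Since $\sum_{l<k}1/(l+1)\geq\log k$, Eq.~\eqref{eq:greedy} provides a set $S=S_l$ with
\[
(l+1)\,\eta_S^2\leq\kappa/\log k\,.
\]
Write $Y=u\cdot x-\E[u\cdot x]$ and $m=\E[Yx]$. Let $U$ be spanned by $u$ and the $a_j$ with $j\in S$, so that $\dim U\leq l+1$. The residual is uncorrelated with $z_S$. Hence $a_j\cdot P_Um=0$ for $j\in S$, while $u\cdot P_Um=1$.

It follows that $P_Um\cdot\nabla$ is the derivative with respect to $Y$ at fixed $z_S$. In Lemma~\ref{le:score}, $P_Um\cdot\nabla\Phi$ is then minus the logarithmic derivative of the conditional density of $Y$ given $z_S$. That lemma and (F3) give
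\[
\E\,W_2^2\big(\Law(Y_S|z_S),\N(0,v_S)\big)\leq C\,v_S\big(\sqrt{l+1}\,\eta_S/\sqrt{v_S}\big)^\alpha\leq C(\log k)^{-\alpha/2}\,.
\]
We define $G$ as in case (i).
\end{proof}

\section{Poisson and Gaussian likelihoods}
\label{se:stat}

\subsection{Event counts}

Poisson terms have no uniform curvature bounds, so they need a further step. Let the counts $\hat n_I$ be independent Poisson variables with means $n_I(\theta,\delta)$, where $\theta$ is a scalar. We treat two models:
\be
\text{(A)}\quad n_I=n_{0,I}\exp(\theta s_I+\Delta_I\cdot\delta)\,,\qquad\quad
\text{(B)}\quad n_I=\theta s_I+b_I(1+\Delta_I\cdot\delta)\,.
\ee
Model (A) has the exponential form of \cite{Fichet}, with a linear exponent. Model (B) is a signal strength fit, in which the likelihood is set to zero if some $n_I\leq0$.

Fix reference yields $\nu_I>0$, for instance the post-fit ones. Define relative deviations $\zeta_I$ and weights $w_I$ by
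\[
\text{(A)}\quad\zeta_I=\log(n_I/\nu_I)\,,\ \ w_I=\nu_I\,,\qquad\quad
\text{(B)}\quad\zeta_I=n_I/\nu_I-1\,,\ \ w_I=\hat n_I\,.
\]

\begin{theorem}\label{th:poisson}
Let the $\delta_i$ have independent priors $e^{-V_i}$, where $V_i\in C^3(\R)$, $\kappa^{-1}\leq V_i''\leq\kappa$ and $\gamma_i=\sup|V_i'''|\leq\kappa$. In model (A) or (B), take any observed counts for which $\mu\propto L\pi$ is normalisable. Let $\hat\theta$ and $\sigma^2$ be the mean and variance of $\theta$ under $\mu$, and set
\[
\Lambda=\frac{1}{\sigma^3}\Big(\sum_i\gamma_i|\Cov(\theta,\delta_i)|^3+\sum_Iw_I|\Cov(\theta,\zeta_I)|^3\Big)\,,\qquad
\epsilon=\mu\Big(\max_I|\zeta_I|>\tfrac12\Big)\,.
\]
Then, with $C$ and $\alpha'>0$ depending only on $\kappa$,
\be
\TV\big(\Law\theta,\N(\hat\theta,\sigma^2)\big)\leq C(\Lambda+\epsilon)^{\alpha'}\,.
\ee
\end{theorem}

Bins with few or no events are allowed. The quantity $\epsilon$ expresses that the relative uncertainties are small. Indeed, choose $\nu_I$ so that $\E\zeta_I=0$, and let $\tau_I$ be the standard deviation of $\zeta_I$. Since $\mu$ is log-concave, Borell's lemma \cite{Borell} gives $\epsilon\leq C\sum_Ie^{-c/\tau_I}$ with an absolute $c>0$.\footnote{We use the lemma in this form: a log-concave variable $Z$ with ${\rm Pr}(|Z|\leq a)\geq2/3$ satisfies ${\rm Pr}(|Z|>ta)\leq Ce^{-ct}$ for all $t>0$, with absolute constants.}

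\begin{proof}
We may assume that $\Lambda+\epsilon$ is below a small constant depending on $\kappa$, since otherwise the bound is trivial. In particular $\epsilon\leq1/100$.

\textit{A modified likelihood.} Each $\zeta_I$ is affine in $x=(\theta,\delta)$, with a gradient that we call $a_I$. As a function of $\zeta_I$, the term of bin $I$ has second derivative $w_Ie^{\zeta}$ in model (A) and $w_I(1+\zeta)^{-2}$ in model (B). Replace $e^\zeta$ or $(1+\zeta)^{-2}$ by a fixed smooth function that agrees with it on $[-\frac34,\frac34]$, lies between two positive constants and has a bounded derivative. Integrating twice defines a function $H^\circ$ that equals $H$ on $\Omega'$, where
\[
\Omega=\{\max_I|\zeta_I|\leq\tfrac12\}\subset\Omega'=\{\max_I|\zeta_I|\leq\tfrac34\}\,.
\]
For a suitable absolute constant $C_0$, the quadratic form
\[
v^tMv=\kappa|v_\delta|^2+C_0\sum_Iw_I(a_I\cdot v)^2
\]
satisfies $C^{-1}M\leq\nabla^2H^\circ\leq M$. Here $v_\delta$ is the $\delta$-component of $v$.

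\textit{Regularity.} We claim that
\be
\max_I(a_I\cdot v)^2\leq v^tMv\quad\text{for all }v\,.
\label{eq:gauge}
\ee
By homogeneity it suffices to take $\max_I|a_I\cdot v|=\frac14$, attained at $I_0$. For $x\in\Omega$ the points $x\pm v$ lie in $\Omega'$. The Hessian bound and the arithmetic-geometric mean inequality give
\be
e^{-H(x+v)}+e^{-H(x-v)}\geq2\,e^{-v^tMv/2}\,e^{-H(x)}\,.
\label{eq:amgm}
\ee
Let $\psi=\cos(2\pi\zeta_{I_0}/3)$. Then $\psi\geq\frac12$ on $\Omega$, $\psi\geq0$ on $\Omega'$, and $\psi(x+v)+\psi(x-v)=\sqrt3\,\psi(x)$. Put $Q=\E[\psi1_\Omega]$, so that $Q\geq(1-\epsilon)/2$. Integrating Eq.~\eqref{eq:amgm} against $\psi1_\Omega$, we obtain
\[
2e^{-v^tMv/2}\,Q\leq\E\big[(\psi1_\Omega)(x+v)+(\psi1_\Omega)(x-v)\big]\leq\sqrt3\,Q+2\epsilon\,.
\]
Thus $e^{-v^tMv/2}<0.9$, so $v^tMv>1/16$. This proves Eq.~\eqref{eq:gauge}.

By Eq.~\eqref{eq:gauge}, $H$ is constant along any null vector of $M$. As $\mu$ is normalisable, $M$ is positive definite. Eq.~\eqref{eq:gauge} then says that $a_I^tM^{-1}a_I\leq1$, and the same bound holds for the coordinate vectors of $\delta$. The modified bin terms have third derivatives at most $Cw_I$. Hence $\mu^\circ\propto e^{-H^\circ}$ is $\kappa'$-regular, with $\kappa'$ depending only on $\kappa$. We now choose coordinates in which $M=1$ and $\mu^\circ$ is centred.

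\textit{The two measures are close.} The function $\chi=\min\{1,4(\max_I|\zeta_I|-\frac12)_+\}$ vanishes on $\Omega$, equals $1$ outside $\Omega'$, and is $4$-Lipschitz. By (F1),
\[
\mu^\circ(\Omega)\,\big(1-\mu^\circ(\Omega')\big)\leq\Var_{\mu^\circ}\chi\leq16\kappa'\,\mu^\circ(\Omega'\setminus\Omega)\,.
\]
The two measures are proportional on $\Omega'$, so $\mu^\circ(\Omega'\setminus\Omega)/\mu^\circ(\Omega)\leq\epsilon/(1-\epsilon)$. Both therefore give mass at least $1-C\epsilon$ to $\Omega'$, and
\be
\TV(\mu,\mu^\circ)\leq C\epsilon\,.
\label{eq:close}
\ee

\textit{Their moments are close.} Let $e$ be a unit vector. By (F1), $e\cdot x$ has fourth moment at most $C$ under $\mu^\circ$. By Chebyshev's inequality and Eq.~\eqref{eq:close}, $\mu(|e\cdot x|\leq2\sqrt{\kappa'})\geq2/3$. Borell's lemma then bounds the fourth moment under $\mu$ too. By Cauchy--Schwarz and Eq.~\eqref{eq:close}, the means of $\mu$ and $\mu^\circ$ differ by at most $C\sqrt\epsilon$, and so do their covariance matrices in operator norm.

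The covariance of $\mu^\circ$ lies between $1$ and $\kappa'$. Hence the vectors $\Cov(x,\theta)/\sigma$ of the two measures differ by at most $C\sqrt\epsilon$. For the same reason, the Gaussians matching the mean and variance of $\theta$ under the two measures are within $C\sqrt\epsilon$ in total variation. By Eq.~\eqref{eq:star}, the Lyapunov ratio of $\theta$ under $\mu^\circ$ is at most $C(\Lambda+\epsilon^{3/2})$. Theorem~\ref{th:clt} for $\mu^\circ$, Pinsker's inequality and Eq.~\eqref{eq:close} give the result, with $\alpha'=\alpha(\kappa')/2$.
\end{proof}

For small $\epsilon$, the proof also shows that the Poisson posterior is within $C\epsilon$ in total variation of a regular measure, to which Theorem~\ref{th:few} applies. This part does not use the smallness of $\Lambda$.

\subsection{Repeated experiments}
\label{se:freq}

In a frequentist treatment the priors are replaced by auxiliary measurements. With Gaussian bins and a linear response, all the data take the form
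\be
y_j=a_j\cdot x_0+e_j\,,
\label{eq:lin}
\ee
where $x_0=(\theta_0,\delta_0)$ is the true value and the $a_j$ span $\R^q$. The errors $e_j$ are independent, with densities proportional to $e^{-V_j}$. The posterior is proportional to $\prod_je^{-V_j(y_j-a_j\cdot x)}$, and we call $\hat\theta$ the posterior mean of the scalar $\theta$.

Averaging over the data defines an expected width, expected impacts and an expected ratio,
\[
\bar\sigma^2=\E\Var_{\rm post}\theta\,,\qquad
\bar r_j=\E\Cov_{\rm post}(\theta,z_j)/\bar\sigma\,,\qquad
\bar\Lambda=\sum_j\gamma_j|\bar r_j|^3\,.
\]
These are known before any data are taken.

\begin{theorem}\label{th:freq}
In the model \eqref{eq:lin}, assume that the $V_j$ satisfy Eq.~\eqref{eq:term}. Then, for every $x_0$,
\be
\KL\big(\Law(\hat\theta-\theta_0)\,\big\|\,\N(0,\bar\sigma^2)\big)
\leq\E\,\KL\big(\Law_{\rm post}\theta\,\big\|\,\N(\hat\theta,\bar\sigma^2)\big)\leq C\bar\Lambda^\alpha\,.
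\ee
\end{theorem}

When $\bar\Lambda$ is small, the marginal likelihood is thus nearly Gaussian for most data, with a width that does not depend on the data. By Pinsker's inequality, the intervals $\hat\theta\pm t\bar\sigma$ have their nominal coverage up to $C\bar\Lambda^{\alpha/2}$.

\begin{proof}
The law of the error vector $e$ is $\kappa$-regular, with the coordinates $e_j$ as its terms. Let $A$ be the matrix with rows $a_j$, let $W$ be its range, and let $\F$ be generated by the projection of $e$ on $W^\perp$. Under the posterior, the residual $y-Ax$ has density proportional to $\prod_je^{-V_j}$ on $y+W=e+W$. This is the conditional law of $e$ given $\F$.

Since $A$ is injective, there is a linear function $T$ with $T(Ax)=\theta$ for all $x$. Put $Y=T(e)-\E[T(e)|\F]$. We have $\theta=T(y)-T(y-Ax)$ and $\theta_0=T(y)-T(e)$. It follows that $\hat\theta-\theta_0=Y$, and that the posterior law of $\hat\theta-\theta$ is $\Law(Y|\F)$. Likewise $\Cov_{\rm post}(\theta,z_j)=\Cov(T(e),e_j|\F)$.

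The second inequality is now Theorem~\ref{th:clt} for $T(e)$. The first follows from the convexity of relative entropy.
\end{proof}

\subsection{Flat priors}

Flat priors are not regular, but with Gaussian statistics they can absorb a part of the statistical noise. Suppose that the bins are $\theta s+\sum_i\Delta_i\delta_i$ plus a Gaussian noise of nondegenerate covariance $\Sigma_{\rm stat}$, where $s\neq0$ and the $\Delta_i$ are vectors of $\R^N$. Suppose that each prior either satisfies Eq.~\eqref{eq:term} or is flat on $[-\sqrt3,\sqrt3]$, and that
\be
\sum_{i\ {\rm flat}}\Delta_i\Delta_i^t\leq K^2\,\Sigma_{\rm stat}\,.
\ee
Put $\tau=1/(\sqrt2K)$. Replace each flat $\delta_i$ by $\delta_i+\tau g_i$, with independent standard Gaussians $g_i$, and subtract $\tau^2\sum_{\rm flat}\Delta_i\Delta_i^t$ from $\Sigma_{\rm stat}$. The noise remains nondegenerate and $\tilde L$ is unchanged.

The new prior $e^{-V(z)}$ has $V''=\tau^{-2}-\tau^{-4}c_2(z)$ and $V'''=-\tau^{-6}c_3(z)$. Here $c_2$ and $c_3$ are the cumulants of $\N(z,\tau^2)$ truncated to $[-\sqrt3,\sqrt3]$. The function $c_3$ is bounded. The function $c_2$ is continuous, is strictly below $\tau^2$, and vanishes at infinity. Thus Eq.~\eqref{eq:term} holds for the new prior. Theorems~\ref{th:clt} and \ref{th:few} apply to the new nuisance parameters, with constants that now depend on $K$ as well.

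\section{An example of a smeared spectrum}
\label{se:example}

We give a case in which the Lyapunov ratio can be bounded without computing the posterior. Take $N$ bins in a periodic variable and $p=N$ sources, with data
\be
y_I=\theta+\sum_{i=1}^NK_{I-i}\,\delta_i+g_I\,,\qquad y_i'=\delta_i+e_i\,.
\ee
Indices are taken modulo $N$. The $g_I$ are independent centred Gaussians with a common positive variance. The $e_i$ are independent, with a common non-Gaussian density that satisfies Eq.~\eqref{eq:term} with $h=1$. The kernel $K$ is arbitrary. It may be large and of long range, change sign and depend on $N$.

The model is invariant under cyclic shifts, so all sources have the same expected impact $\bar r$. Eq.~\eqref{eq:um}, applied in the space of errors, gives $N\bar r^2\leq\kappa$. Hence
\be
\bar\Lambda\leq\kappa N|\bar r|^3\leq\kappa^{5/2}N^{-1/2}\,.
\ee
By Theorem~\ref{th:freq}, both the marginal likelihood and the estimator $\hat\theta$ are Gaussian up to an (expected) relative entropy $CN^{-\alpha/2}$. This holds uniformly in the kernel and in the luminosity.

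This conclusion does not come from a CLT for the combined uncertainties. To see it, take $K_0=1$ and all other entries zero. The marginal likelihood then depends on the $N$ independent variables $y_I-y_I'=\theta+g_I-e_I$. Their common law is not Gaussian, so the total variation distance between their joint law and its Gaussian approximation tends to one.

The width is also affected. Let $v$ be the variance of $g_I-e_I$ and $\mathcal I$ its Fisher information, so that $\mathcal I>1/v$. Addition in quadrature predicts the variance $v/N$ for $\theta$, whereas $N\bar\sigma^2\to1/\mathcal I$ \cite{PS}. The shape of the marginal likelihood is universal, while its width still depends on the shape of the priors.

\section{Conclusion}

For regular likelihoods, the central limit picture of systematic uncertainties survives an arbitrarily strong fit. Small post-fit impacts suffice for a Gaussian marginal likelihood. When some impacts are large, a number of terms that depends only on the accuracy and on $\kappa$ can be set apart, and all the others then act on $\theta$ as one independent Gaussian uncertainty. Neither statement involves the number of bins or of nuisance parameters.

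Three limitations should be kept in mind. The theorems give the shape of the marginal likelihood, and its centre and width must still be obtained from the fit. The exponent $\alpha$ given by the proof is small, of order $1/(\kappa\log\kappa)$, so the bounds are not meant as numerical error estimates. We do not know whether $\alpha$ can be taken independent of $\kappa$. Finally, each term must depend on a single linear combination of the parameters, and the second-order propagation matrices $\Delta_2$ of \cite{Fichet} are not covered.

\appendix

\section{Likelihood scans}
\label{app:scan}

The marginal likelihoods in this paper are log-concave by (F1). Closeness in total variation therefore implies that the scan of $-2\log\tilde L$ is a parabola, point by point.

\begin{lemma}
Let $\tilde L$ be a log-concave probability density on $\R$, within total variation distance $\tau>0$ of $\N(\hat\theta,\sigma^2)$. Let $R>0$ be such that $\varepsilon=100\,e^{(R+1)^2/4}\sqrt\tau\leq1$. Then
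\be
\Big|-2\log\frac{\tilde L(\hat\theta+\sigma t)}{\tilde L(\hat\theta)}-t^2\Big|\leq\varepsilon\qquad\text{for }|t|\leq R\,.
\ee
\end{lemma}

\begin{proof}
Take $\hat\theta=0$ and $\sigma=1$. Let $\varphi$ be the standard Gaussian density, $\ell=-\log(\tilde L/\varphi)$ and $h=3\sqrt{\tau/\varphi(R+1)}$. Then $h\leq\varepsilon/20$.

Call a point good if $|\ell|\leq h$ there. At any other point $|\tilde L-\varphi|\geq h\varphi/2$. The points of $[-R-1,R+1]$ that are not good thus have measure at most $4\tau/(h\varphi(R+1))<h$. Given $|t|\leq R$, we can choose good points
\[
t_-\in[t-h,t]\,,\qquad t_1\in[t,t+h]\,,\qquad t_2\in[t+2h,t+3h]\,.
\]
The function $\Psi(s)=\ell(s)+(s-t)^2/2$ is convex, and it takes values in $[-h,3h]$ at these three points. Interpolating between $t_-$ and $t_1$ gives $\Psi(t)\leq3h$. Extrapolating from $t_1$ and $t_2$ gives $\Psi(t)\geq-5h$. Hence $|\ell(t)|\leq5h$, and the quantity to be bounded is $2|\ell(t)-\ell(0)|\leq20h\leq\varepsilon$.
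\end{proof}

\end{document}
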